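# THE DISTANCE TO SOLVABILITY AND THE GENERIC STABILITY OF WEAK BILEVEL OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a weak (pessimistic) bilevel optimization problem $(S)$ with continuous objectives on fixed compact geodesic strategy sets, without convexity or uniqueness in the lower level. A follower's objective $f$ is called universally solvable if $(S)$ has a solution for every continuous objective of the leader. We prove that the uniform distance from $f$ to the universally solvable objectives is exactly $\tau(f)/2$, where $\tau(f)$ is the infimum of the optimality gaps that a continuously moving follower can maintain against a continuously moving leader. For $f$ in a dense $G_\delta$ subset of the closed class $\{\tau=0\}$, problem $(S)$ has a solution for every leader, and its regularization by strict $\varepsilon_n$-solutions converges under all uniformly convergent perturbations $(F_n,f_n)$ as soon as $\tau(f_n)<\varepsilon_n\to0$. This threshold depends on the perturbed data alone, and it is sharp whenever the follower has a tie. For Lipschitz $f$ and the follower's set $[0,1]^m$, a perturbation of size $\tau(f)/2+\varepsilon$ yields a solution map with Lipschitz constant $O(\varepsilon^{-m})$, and this order is optimal.

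**Keywords.** Bilevel optimization; Distance to solvability; Generic existence; Multifunctions; Stability analysis.

**2020 Mathematics Subject Classification.** 90C31, 91A65, 49J53, 54C60.

## 1. INTRODUCTION

Let $X$ and $Y$ be compact geodesic metric spaces, for instance compact convex subsets of normed spaces, and let $F,f:X\times Y\to\mathbb R$ be continuous. The subject of this paper is the weak bilevel optimization problem

$$(S):\qquad \min_{x\in X}\ \max_{y\in\mathscr M_f(x)}F(x,y),$$

in which $\mathscr M_f(x)$ is the set of minimizers of the lower level problem

$$\mathscr P(x):\qquad \min_{y\in Y}f(x,y).$$

A leader chooses $x$, a follower may answer with any element of $\mathscr M_f(x)$, and the leader plans for the worst answer. The function that the leader minimizes is upper semicontinuous but need not be lower semicontinuous, so its infimum may fail to be attained. Recent discussions of this difficulty can be found in [8, 22].

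The existence theory has developed in three directions. The first imposes structure on the lower level, such as uniqueness of its solution [18], weak analyticity [20] or linearity [2]. The second imposes conditions that involve both objectives [1, 14]. The third changes the problem, by means of strict $\varepsilon$-solutions [19] or viscosity solutions [17]. There are also generic results. Sup-inf problems are treated in [13], continuity of perturbed minimizers on a residual set of parameters in [23], and the genericity of lower level regularity conditions is examined in [12].

Our starting point is the work of Keraoui, Saissi and Aboussoror [14]. Given perturbations $F_n,f_n$ and numbers $\varepsilon_n>0$, they study

$$(S_n):\qquad \min_{x\in X}\ \sup\Big\{F_n(x,y):\ f_n(x,y)<\min_{z\in Y}f_n(x,z)+\varepsilon_n\Big\}.$$

They take the closure of the constraint set, which does not affect the supremum for continuous data. They show that limits of solutions of $(S_n)$ solve $(S)$, and they close by asking for approximation methods for $(S)$. Their assumptions link $f_n$ to $-F$, and this link reduces $(S)$ to a min-max problem (Remark 2.2). Two questions remain. Which followers can be made solvable against every leader by a small perturbation? When does $(S_n)$ converge if nothing links the two objectives?

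We show that one number governs both questions. Let the leader move continuously in $X$, and require the follower to move continuously in $Y$ without knowledge of the future. The *tracking gap* $\tau(f)$ is the infimum of the optimality gaps that the follower can guarantee. Our results are as follows.

1) For every continuous $f$, the uniform distance from $f$ to the followers that are solvable against every continuous leader equals $\tau(f)/2$ (Theorem 4.1). The closure of these followers is therefore $\mathscr T=\{\tau=0\}$. The number $\tau(f)$ can be approximated on finite grids with an explicit error bound (Proposition 3.3).

2) For $f$ in a dense $G_\delta$ subset of $\mathscr T$, problem $(S)$ has a solution for every continuous $F$. Moreover, $(S_n)$ converges to $(S)$ under all uniformly convergent perturbations whenever $\tau(f_n)<\varepsilon_n\to0$. If the follower has a tie, convergence can fail for $\varepsilon_n=\tau(f_n)$ (Theorem 4.2). No bound on $\|f_n-f\|$ is needed to choose $\varepsilon_n$.

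3) For a given $f$, the marginal functions of all leaders can be recovered pointwise from uniform perturbations with Lipschitz solution maps exactly when $f$ has no almost optimal spurious valleys (Theorem 4.3). For Lipschitz $f$, a perturbation of size $\tau(f)/2+\varepsilon$ achieves a Lipschitz constant of order $\varepsilon^{-m}$ if $Y=[0,1]^m$, and of order $\varepsilon^{-1}$ for semialgebraic data on convex sets. Both orders are optimal (Theorem 4.4).

4) These results cannot be reached through unique lower level solutions. On convex bodies of dimension at least two, a generic element of $\mathscr T$ is not a limit of followers with unique solutions (Proposition 4.1). On polyhedra, a follower with connected solution sets is a limit of universally solvable ones with at most $\dim X+1$ solutions, and this bound is optimal in every positive even dimension (Theorem 4.5).

Our data are continuous and $Y$ does not depend on $x$, so the setting is narrower than the sequential one of [14]. The class $\mathscr T$ contains every follower with connected solution sets, but apart from trivial cases it is nowhere dense among all followers (Remark 4.1). By 1), it is the largest class in which universal solvability can be generic.

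Several ideas come from earlier work. The closest result is that of Benassi and Gavioli [5], who approximate upper semicontinuous multifunctions with connected values from outside by locally Lipschitz ones. In our compact setting, Theorem 3.1 replaces connectedness by a necessary and sufficient condition and gives an explicit constant. That condition is the quasi-interior property of continuum theory [16], applied to the projection of a graph. The order $\varepsilon^{-1}$ for convex problems goes back to Attouch and Wets [3]. We also use nonanticipative strategies and the kernel construction of viability theory [4], minimal sets in the manner of Kinoshita [15], and the topology of spaces of finite subsets [9, 24]. Theorem 4.1 is a radius theorem in the spirit of [11].

Section 2 fixes the notation and recalls the results that we use. Section 3 introduces the tracking gap and proves the approximation results for the lower level. Section 4 contains the existence and stability theorems, and Section 5 concludes.

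## 2. PRELIMINARIES

A metric space is *geodesic* if any two points are joined by a path whose length is their distance. Its balls are path connected. All metrics are denoted by $d$, the product $X\times Y$ carries the maximum metric, and $d_H$ is the Hausdorff distance.

We identify a multifunction with its graph $G\subset X\times Y$. We write $G(x)$ for its values, $G(B)=\bigcup_{x\in B}G(x)$, and $G^r=\{z:\operatorname{dist}(z,G)\le r\}$. If $G$ is closed, it is upper semicontinuous. A *continuous* or *Lipschitz* multifunction has nonempty compact values and the stated property with respect to $d_H$.

Let $\mathscr C$ be the space of continuous functions on $X\times Y$ with the supremum norm. For $f,F\in\mathscr C$ and $t\ge0$, put

$$v_f(x)=\min_{y\in Y}f(x,y),\qquad g_f=f-v_f,\qquad E_f(t)=\{g_f\le t\},\qquad w_{F,f}(x)=\max_{y\in\mathscr M_f(x)}F(x,y).$$

Thus $\mathscr M_f=E_f(0)$, and $w_{F,f}$ is upper semicontinuous. Let $\omega_f$ be the modulus of continuity of $g_f$. We have

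$$\|g_f-g_{f'}\|\le2\|f-f'\|,\qquad E_{f'}(t)\subset E_f(t+2\|f-f'\|).\tag{1}$$

By compactness, every neighborhood of $\mathscr M_f$ contains $E_f(\delta)$ for some $\delta>0$.

**Definition 2.1.** A function $f\in\mathscr C$ is *universally solvable* if $(S)$ has a solution for every $F\in\mathscr C$. The set of these functions is denoted by $\mathscr S$.

The next fact is elementary.

**Proposition 2.1.** *A function $f$ belongs to $\mathscr S$ if and only if $\mathscr M_f$ is continuous.*

*Proof.* If $\mathscr M_f$ is continuous, so is $w_{F,f}$, by Berge's theorem [6]. Otherwise there are $(a,b)\in\mathscr M_f$, $r>0$ and $x_k\to a$ with $\operatorname{dist}(b,\mathscr M_f(x_k))\ge r$. Take

$$F(x,y)=d(x,a)+(r-d(y,b))^+.\tag{2}$$

Then $w_{F,f}>0$ everywhere, while $w_{F,f}(x_k)\to0$. □

**Lemma 2.1.** *Let $G\subset E_f(t)$ be closed with nonempty values, and let $t'>t$. Then there is $f'\in\mathscr C$ with $\mathscr M_{f'}=G$ and $\|f'-f\|<t'/2$.*

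*Proof.* For $\eta>0$, let $f'=v_f+\max\{g_f,t\}-t/2+\eta\operatorname{dist}(\cdot,G)$. Then $f'\ge v_f+t/2$, with equality exactly on $G$. Since $f'-f=(t-g_f)^+-t/2+\eta\operatorname{dist}(\cdot,G)$, it suffices to take $\eta$ small. □

Let $\exp_kZ$ be the space of nonempty subsets of $Z$ with at most $k$ points. We need three known results.

**Theorem 2.1.** ([24, Theorem 1]) *If $Z$ is a connected cell complex, then $\pi_i(\exp_kZ)$ is trivial for $i\le k-2$.*

**Theorem 2.2.** ([10]; see also [21, Section 6.2]) *Let a nontrivial finite group act freely on the sphere $\mathbb S^{p+1}$, and freely and cellularly on a finite cell complex $Z$ of dimension at most $p$. Then there is no equivariant continuous map $\mathbb S^{p+1}\to Z$.*

**Theorem 2.3.** ([26, Chapter 4]) *For a semialgebraic family of subsets of a fixed ball in $\mathbb R^m$, there is $D>0$ such that any two points in the same connected component of a member are joined within that member by a path of length at most $D$.*

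**Remark 2.1.** Every connected, locally connected compact metric space has an equivalent geodesic metric [7]. Hence the statements below that involve no metric constants hold on all such spaces. These include weakly compact convex subsets of separable Banach spaces, provided the objectives are weakly continuous.

**Remark 2.2.** Assumptions (3.4) and (3.8) of [14] give $-F\le f$. Assumption (3.7) and Proposition 3.2 of [14] give $v_f(x)\le-F(x,z)$ for all $z\in Y$. So $-F(x,y)\le v_f(x)\le-F(x,z)$ for $y\in\mathscr M_f(x)$ and $z\in Y$. Under the hypotheses of the main theorem of [14], problem $(S)$ is therefore $\min_x\max_{y\in Y}F(x,y)$.

## 3. A TRACKING AND PERTURBATION APPROACH

### 3.1. The tracking gap and persistent sets

**Definition 3.1.** A *response rule* $\rho$ assigns to each continuous path $\alpha:[0,\infty)\to X$ a continuous path $\rho[\alpha]:[0,\infty)\to Y$, so that $\rho[\alpha]=\rho[\alpha']$ on $[0,t]$ whenever $\alpha=\alpha'$ on $[0,t]$. The *tracking gap* of $f$ is

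$$\tau(f)=\inf_\rho\ \sup_{\alpha,\,t}\ g_f\big(\alpha(t),\rho[\alpha](t)\big).$$

By (1), $|\tau(f)-\tau(f')|\le2\|f-f'\|$. Hence $\mathscr T=\{f\in\mathscr C:\tau(f)=0\}$ is a complete metric space.

**Definition 3.2.** A nonempty closed set $G\subset X\times Y$ is *persistent* if the following holds. Whenever $O,O'\subset Y$ are disjoint open sets with $G(x)\subset O\cup O'$ and $G(x)\cap O\ne\emptyset$, we have $G(u)\cap O\ne\emptyset$ for all $u$ near $x$.

In words, points of $G(x)$ may disappear when $x$ moves, but a whole separated part may not. Continuous multifunctions are persistent. So are closed multifunctions with nonempty connected values, by upper semicontinuity.

**Lemma 3.1.**

i) *Let $G$ be persistent, let $B\subset X$ be connected, and let $O,O'$ be disjoint open sets covering $G(B)$. If $G(u)$ meets $O$ for one $u\in B$, it does so for all $u\in B$. In particular, $G$ has nonempty values.*

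ii) *If persistent sets $G_k$ converge to a closed set $G$ in the Hausdorff distance, then $G$ is persistent. Moreover, for $x,O,O'$ as in Definition 3.2, there is a ball $B$ about $x$ such that $G_k(u)\cap O\neq\emptyset$ for all $u\in B$ and all large $k$.*

iii) *Every persistent set contains a minimal persistent set.*

*Proof.* i) The set of $u\in B$ for which $G(u)$ meets $O$ is open in $B$ by persistence. It is closed in $B$, being the trace of the projection of the compact set $G\cap(X\times(Y\setminus O'))$. For the last assertion take $B=X$, $O=Y$ and $O'=\emptyset$.

ii) Choose a closed ball $B$ about $x$ with $G(B)\subset O\cup O'$. For large $k$, the set $G_k$ misses the compact set $B\times(Y\setminus(O\cup O'))$ and meets $(\operatorname{int}B)\times O$. By i), $G_k(u)$ meets $O$ for all $u\in B$. In the limit, $G(u)$ meets the closed set $Y\setminus O'$, and hence meets $O$.

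iii) By compactness, the intersection of a chain of persistent sets is a Hausdorff limit of members of the chain. Apply ii) and Zorn's lemma. □

**Lemma 3.2.** *Let $G$ be persistent, let $I\subset X$ be connected, and let $a,x\in I$. Let $B_0$ be a member of a finite open cover of $Y$, and suppose that $B_0$ meets $G(a)$. Then there are distinct members $B_0,\dots,B_k$, all meeting $G(I)$, such that consecutive ones intersect and $B_k$ meets $G(x)$.*

*Proof.* Among the members that meet $G(I)$, let $O$ be the union of those reachable from $B_0$ by such a chain, and let $O'$ be the union of the others. These sets are open, disjoint and cover $G(I)$. By Lemma 3.1 i), $G(x)$ meets $O$. □

### 3.2. Approximation results for the lower level

The basic construction lets the follower answer the leader with a fixed delay in distance.

**Proposition 3.1.** *Let $G\subset U$ be closed subsets of $X\times Y$, where $G$ has nonempty values, and let $h,L>0$. Suppose that whenever $(a,b)\in G$ and $d(a,x)\le h$, the point $b$ is joined to $G(x)$ by a path in $U(x)$ of length at most $Lh$. Then there is an $L$-Lipschitz multifunction $K$ with $G\subset K\subset U^h$. There is also a response rule all of whose pairs $(\alpha(t),\rho[\alpha](t))$ lie in $K$.*

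*Proof.* Call $(a,\sigma)$ a *transfer* if $a\in X$ and $\sigma:[0,h]\to U(a)$ is $L$-Lipschitz with $\sigma(h)\in G(a)$. The hypothesis gives the following continuation property.

$(*)$ If $(a,\sigma)$ is a transfer and $d(a,x)\le h$, there is a transfer $(x,\sigma')$ with $\sigma'(0)=\sigma(h)$.

Define

$$K=\big\{(x,\sigma(s)):\ (a,\sigma)\text{ is a transfer and }d(x,a)\le s\le h\big\}.$$

This set is compact by the Arzelà–Ascoli theorem, and it lies in $U^h$. Constant transfers show that it contains $G$.

Let $(x,\sigma(s))\in K$ be represented as above, and let $c:[0,\ell]\to X$ be a unit speed geodesic from $x$ to $x'$. For $0\le t\le\min\{\ell,h-s\}$, put $y(t)=\sigma(s+t)$. Then $d(c(t),a)\le s+t$, so $(c(t),y(t))\in K$. If $t_1=h-s<\ell$, apply $(*)$ at $c(t_1)$ and continue with $y(t_1+t)=\sigma'(t)$ for a further time $h$. After finitely many repetitions we obtain an $L$-Lipschitz path from $\sigma(s)$ to a point of $K(x')$, defined on $[0,\ell]$. Thus $K$ is $L$-Lipschitz.

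To define the rule, fix once and for all a point in each $G(x)$ and a continuation in each instance of $(*)$. Given $\alpha$, put $t_0=0$. Let $t_{i+1}$ be the first time after $t_i$ at which $d(\alpha(t),\alpha(t_i))=h$, or $\infty$ if there is none. These times have no finite accumulation point. Start with the constant transfer $(\alpha(0),\sigma_0)$ at the chosen point of $G(\alpha(0))$, and obtain the transfers $(\alpha(t_i),\sigma_i)$ successively from $(*)$. Put

$$\rho[\alpha](t)=\sigma_i\Big(\max_{t_i\le s\le t}d(\alpha(s),\alpha(t_i))\Big),\qquad t_i\le t<t_{i+1}.\tag{3}$$

This path is continuous, depends only on the past of $\alpha$, and keeps the pair in $K$. □

Let $N(h)$ be the least number of open balls of radius $h$ that cover $Y$.

**Theorem 3.1.** *Let $G$ be persistent and $h>0$. Then there is a $2N(h)$-Lipschitz multifunction $K$ with $G\subset K\subset G^{3h}$, and there is a response rule whose pairs lie in $K$.*

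*Proof.* Let $(a,b)\in G$ and $d(a,x)\le h$. Apply Lemma 3.2 to a geodesic $I$ from $a$ to $x$, a cover by $N(h)$ balls of radius $h$, and a ball $B_0$ containing $b$. Cross each ball of the chain along two geodesics through its center. This gives a path from $b$ to $G(x)$ of length at most $2hN(h)$. Each of its points is within $2h$ of $G(u)$ for some $u\in I$. Hence

$$b\text{ is joined to }G(x)\text{ by a path in }G^{2h}(x).\tag{4}$$

Proposition 3.1 applies with $U=G^{2h}$ and $L=2N(h)$. □

Together with Lemma 3.1 ii), this shows that the persistent sets are exactly the Hausdorff limits of graphs of Lipschitz multifunctions. The constant does not depend on $X$ or $G$.

**Corollary 3.1.** *For every $f\in\mathscr C$,*

$$\tau(f)=\min\{t\ge0:\ E_f(t)\text{ contains a persistent set}\}.$$

*Proof.* If $E_f(t)$ contains a persistent set, Theorem 3.1 gives $\tau(f)\le t+\omega_f(3h)$ for all $h>0$. So $\tau(f)\le t$.

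Conversely, let $\rho$ be a rule whose pairs lie in $E_f(t)$, and let $G\subset E_f(t)$ be the closure of the set of these pairs. Let $x,O,O'$ be as in Definition 3.2, and choose an open ball $B$ about $x$ with $G(B)\subset O\cup O'$. Some pair $(\alpha(s),\rho[\alpha](s))$ lies in $B\times O$. Given $u\in B$, change $\alpha$ after time $s$ so that it travels to $u$ within $B$. The response is unchanged at time $s$. It then moves continuously in $O\cup O'$, so it stays in $O$. Hence $G(u)$ meets $O$, and $G$ is persistent.

Thus $E_f(t)$ contains a persistent set for every $t>\tau(f)$. The nonempty closed subsets of $X\times Y$ form a compact space, so Lemma 3.1 ii) gives the same conclusion for $t=\tau(f)$. □

The following approximation is of a type known in hyperspace theory [9].

**Proposition 3.2.** *For every continuous multifunction $K$ and every $\eta>0$, there is a continuous multifunction $K'\subset K^{4\eta}$ with finite values.*

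*Proof.* Cover $X$ by finitely many open sets $V_i$, with points $x_i\in V_i$, such that $d_H(K(x),K(x_i))<\eta$ on $V_i$. Choose finite sets $A_i\subset K(x_i)$ with $d_H(A_i,K(x_i))<\eta$. We define a continuous map $\kappa$ from the nerve of the cover to the finite subsets of $Y$.

At the vertex $i$, put $\kappa=A_i$. If $[i,j]$ is an edge, then $d_H(A_i,A_j)<3\eta$. Choose a geodesic $\gamma_{ab}:[0,1]\to Y$ for each $(a,b)\in A_i\times A_j$ with $d(a,b)<3\eta$. At the point of the edge with parameter $t$, let $\kappa$ be the set of all $\gamma_{ab}(t)$.

Let $\Delta$ be a simplex of dimension $k\ge2$ on whose boundary $\kappa$ is already defined. By Theorem 2.1, the map $z\mapsto\{z\}$ on $\partial\Delta$ extends to a continuous map $r:\Delta\to\exp_{k+1}\partial\Delta$. Put $\kappa(z)=\bigcup_{z'\in r(z)}\kappa(z')$.

By induction, the values of $\kappa$ on any simplex lie within $3\eta$ of the union of the sets $A_i$ at its vertices. Compose $\kappa$ with the map from $X$ to the nerve given by a subordinate partition of unity. Since $A_i$ lies within $\eta$ of $K(x)$ for $x\in V_i$, the composite has the required properties. □

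We next compute $\tau(f)$. Let $A\subset X$ and $C\subset Y$ be finite sets such that the open balls of radius $h$ about their points cover $X$ and $Y$. Call a nonempty set $W\subset A\times C$ *$t$-safe* if, for all $(a,b)\in W$ and $a'\in A$ with $d(a,a')\le3h$, there are $b=b_0,\dots,b_k$ in $C$ with

$$d(b_{i-1},b_i)\le2h,\qquad g_f(a,b_i)\le t\ \text{ for all }i,\qquad (a',b_k)\in W.$$

Let $\tau_h(f)$ be the least $t$ for which a $t$-safe set exists.

**Proposition 3.3.** *We have $|\tau_h(f)-\tau(f)|\le\omega_f(3h)$.*

*Proof.* Let $G\subset E_f(\tau(f))$ be persistent, and put $W=\{(a,b)\in A\times C:\operatorname{dist}(b,G(a))<h\}$. Apply Lemma 3.2 to a geodesic from $a$ to $a'$ and the balls centered in $C$. The centers $b_i$ of the chain satisfy $(a,b_i)\in G^{3h}$ and $(a',b_k)\in W$. So $W$ is $(\tau(f)+\omega_f(3h))$-safe.

Conversely, let $W$ be $t$-safe. Since $X$ is connected, $W$ contains a pair above each point of $A$. Given $\alpha$, take the times $t_i$ used in (3) and points $a_i\in A$ with $d(a_i,\alpha(t_i))<h$. Then $d(a_{i-1},a_i)<3h$. Until time $t_1$, the follower stays at a point $b^0$ with $(a_0,b^0)\in W$. On $[t_i,t_{i+1}]$, it follows the broken geodesic through a chain from $b^{i-1}$ to a point $b^i$ with $(a_i,b^i)\in W$, using the clock in (3). All choices are fixed in advance as functions of the past. During this interval the leader is within $3h$ of $a_{i-1}$, and the follower is within $h$ of a chain point. The gap therefore never exceeds $t+\omega_f(3h)$. □

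**Remark 3.1.** The largest $t$-safe set, if any, is found by repeatedly deleting from $A\times C$ a pair that violates the condition. Only the values of $g_f$ on $A\times C$ need to be tried for $t$. So the number of operations is polynomial in $|A||C|$. Replacing $v_f(a)$ by $\min_{b\in C}f(a,b)$ adds an error of at most $\omega_f(h)$.

## 4. EXISTENCE AND STABILITY OF SOLUTIONS TO PROBLEM $(S)$

### 4.1. The distance to solvability

**Theorem 4.1.** *For every $f\in\mathscr C$,*

$$\inf_{f'\in\mathscr S}\|f'-f\|=\frac{\tau(f)}2 .$$

*The infimum is unchanged if $\mathscr M_{f'}$ is required to be Lipschitz. In particular, the closure of $\mathscr S$ is $\mathscr T$, and $f\in\mathscr T$ if and only if $\mathscr M_f$ contains a persistent set.*

*Proof.* Let $f'\in\mathscr S$. By Proposition 2.1, $\mathscr M_{f'}$ is persistent, and by (1) it lies in $E_f(2\|f'-f\|)$. Corollary 3.1 gives $\tau(f)\le2\|f'-f\|$.

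Conversely, let $t>\tau(f)$. Corollary 3.1 and Theorem 3.1 provide a Lipschitz multifunction $K\subset E_f(\tau(f)+\omega_f(3h))$. Choose $h$ with $\tau(f)+\omega_f(3h)<t$. By Lemma 2.1, there is $f'$ with $\mathscr M_{f'}=K$ and $\|f'-f\|<t/2$. By Proposition 2.1, $f'\in\mathscr S$. □

**Example 4.1.** Let $X=[-1,1]$, $Y=[-2,2]$ and $f(x,y)=(y^2-1)^2+xy$. Since $v_f(x)\le-|x|$, we have $g_f(x,0)\ge1$ for all $x$. Also $g_f(1,y)\ge1$ for $y\ge0$, and $g_f(-1,y)\ge1$ for $y\le0$. A leader who visits both $-1$ and $1$ therefore forces a gap of at least $1$. On the other hand, $\mathscr M_f\cup(\{0\}\times[-1,1])$ is closed, has connected values and lies in $E_f(1)$. Hence $\tau(f)=1$. Every continuous perturbation of norm less than $1/2$ leaves some leader without a solution, and $1/2$ cannot be increased.

**Remark 4.1.** i) If $X$ and $Y$ have more than one point, then $\mathscr T$ is nowhere dense in $\mathscr C$. Indeed, given $f$ and $t>0$, choose an open ball $B\subset X$ and points $b_1\ne b_2$ with $\overline B\times\{b_1,b_2\}\subset E_f(t)$. Write $\overline B=B_1\cup B_2$ with closed sets neither of which contains $B$. Let $G$ be the union of $B_1\times\{b_1\}$, $B_2\times\{b_2\}$ and the part of $\mathscr M_f$ above $X\setminus B$. By Lemma 3.1 i), $G$ contains no persistent set. Lemma 2.1 gives $f'\notin\mathscr T$ with $\|f'-f\|<t$.

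ii) The weaker convergence used in [14] does not enlarge the closure of $\mathscr S$ in $\mathscr C$. Suppose that $f_n\in\mathscr S$ and $f\in\mathscr C$ satisfy assumptions (3.4) and (3.5) of that paper. By [14, Proposition 3.2], a Hausdorff limit of a subsequence of $(\mathscr M_{f_n})$ lies in $\mathscr M_f$. This limit is persistent, so $f\in\mathscr T$.

### 4.2. Generic existence and the regularization threshold

Let $w_n$ denote the objective function of $(S_n)$. For $F_n,f_n\in\mathscr C$, the multifunction of strict $\varepsilon_n$-solutions has an open graph. Hence $w_n$ is lower semicontinuous and $(S_n)$ has a solution, as in [14, Theorem 3.1].

**Theorem 4.2.** *There is a dense $G_\delta$ subset $\mathscr R$ of $\mathscr T$ such that every $f\in\mathscr R$ has the following properties.*

i) *Problem $(S)$ has a solution for every $F\in\mathscr C$.*

ii) *Let $F_n\to F$ and $f_n\to f$ in $\mathscr C$, and let $\tau(f_n)<\varepsilon_n\to0$. Then $w_n\to w_{F,f}$ uniformly. Consequently, the optimal values converge, and every accumulation point of a sequence of solutions of $(S_n)$ solves $(S)$.*

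iii) *If $\mathscr M_f(a)$ is not a singleton for some $a$, there are $F\in\mathscr C$ and $f_n\to f$ with $\tau(f_n)>0$ such that, for $F_n=F$ and $\varepsilon_n=\tau(f_n)$, the optimal values of $(S_n)$ do not converge to that of $(S)$.*

*The set $\mathscr R$ contains every $f$ for which $\mathscr M_f$ is a minimal persistent set with finite values.*

*Proof.* For $\eta>0$, let $\mathscr O_\eta$ be the set of $f\in\mathscr T$ for which there is $\delta>0$ such that

$$\operatorname{dist}(y,P(x))\le\eta\quad\text{for all }(x,y)\in E_f(\delta)\text{ and all persistent }P\subset E_f(\delta).\tag{5}$$

If $\|f'-f\|\le\delta/4$, then $E_{f'}(\delta/2)\subset E_f(\delta)$. So $\mathscr O_\eta$ is open in $\mathscr T$, and $\mathscr R=\bigcap_{k\geq 1}\mathscr O_{1/k}$ is a $G_\delta$ set.

1) *The last assertion.* Let $\mathscr M_f$ be a minimal persistent set with finite values. Then $f\in\mathscr T$. Suppose that $f\notin\mathscr O_\eta$. There are persistent sets $P_k\subset E_f(1/k)$ and points $(x_k,y_k)\in E_f(1/k)$ with $\operatorname{dist}(y_k,P_k(x_k))>\eta$. Along a subsequence, $(x_k,y_k)\to(x,y)\in\mathscr M_f$, and $P_k$ converges to a persistent subset of $\mathscr M_f$. By minimality, that subset is $\mathscr M_f$.

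Since $\mathscr M_f(x)$ is finite, there are disjoint open sets $O\ni y$ and $O'\supset\mathscr M_f(x)\setminus\{y\}$, with $O$ contained in the ball of radius $\eta/2$ about $y$. By Lemma 3.1 ii), $P_k(x_k)$ meets $O$ for large $k$. Then $\operatorname{dist}(y_k,P_k(x_k))\le d(y_k,y)+\eta/2<\eta$ for large $k$, a contradiction.

2) *Density.* Let $f\in\mathscr T$ and $t>0$. Corollary 3.1 and Theorem 3.1 give a continuous multifunction in $E_f(t/2)$. Proposition 3.2 then gives a continuous multifunction $K'\subset E_f(t)$ with finite values. By Lemma 3.1 iii), $K'$ contains a minimal persistent set $G$. Lemma 2.1 gives $f'$ with $\mathscr M_{f'}=G$ and $\|f'-f\|<t$. By step 1), $f'\in\mathscr R$.

3) *Existence.* Let $f\in\mathscr R$ and $\eta>0$, and take $\delta$ as in (5). If $Q\subset E_f(\delta)$ contains a persistent set, then

$$d_H(Q(x),\mathscr M_f(x))\le\eta\qquad\text{for all }x\in X.\tag{6}$$

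Indeed, (5) for a persistent subset of $Q$ places $\mathscr M_f(x)$ within $\eta$ of $Q(x)$. The same condition for a persistent subset of $\mathscr M_f$ places $Q(x)$ within $\eta$ of $\mathscr M_f(x)$.

By Theorem 3.1, we may take for $Q$ a Lipschitz multifunction. Thus $\mathscr M_f$ is a uniform limit of continuous multifunctions, and so it is continuous. This proves i).

4) *Stability.* Let $Q_n=\{g_{f_n}<\varepsilon_n\}$. Since $\varepsilon_n>\tau(f_n)$, Corollary 3.1 shows that $Q_n$ contains a persistent set. By (1), $Q_n\subset E_f(\varepsilon_n+2\|f_n-f\|)$. Hence (6) gives $\sup_xd_H(Q_n(x),\mathscr M_f(x))\to0$. Since $F$ is uniformly continuous and $F_n\to F$, it follows that $w_n\to w_{F,f}$ uniformly. A solution $x_n$ of $(S_n)$ satisfies

$$w_{F,f}(x_n)\le\min w_{F,f}+2\sup_X|w_n-w_{F,f}|.$$

As $w_{F,f}$ is continuous, ii) follows.

5) *Sharpness.* Take $b\ne b'$ in $\mathscr M_f(a)$, put $r=d(b,b')/2$, and define $F$ by (2). By i), the optimal value of $(S)$ is attained, so it is positive. Put

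$$f_n(x,y)=f(x,y)+\tfrac1n\min\{1,d(y,b')/r\}.$$

Then $g_{f_n}\le g_f+1/n$, and so $\tau(f_n)\le1/n$. Moreover, $v_{f_n}(a)=v_f(a)$, and therefore $g_{f_n}(a,y)\ge1/n$ whenever $d(y,b)\le r$. For any choice $0<\varepsilon_n\le1/n$ we get $w_n(a)=0$, so $(S_n)$ has value $0$.

If $\tau(f_n)=0$ for infinitely many $n$, the choice $\varepsilon_n=1/n$ along that subsequence contradicts ii). After discarding finitely many terms, we thus have $0<\tau(f_n)\le1/n$. The choice $\varepsilon_n=\tau(f_n)$ proves iii). □

**Remark 4.2.** Since $\tau(f_n)\le2\|f_n-f\|$, the choice $\varepsilon_n=\tau(f_n)+1/n$ is always admissible in ii). So is $\varepsilon_n=\tau_h(f_n)+2/n$, where $h$ satisfies $\omega_{f_n}(3h)<1/n$. The latter is a finite procedure that uses $f_n$ and its modulus of continuity, but no estimate of the error $\|f_n-f\|$.

### 4.3. Approximation of a given problem

For an arbitrary $f\in\mathscr T$, a nearby universally solvable follower may ignore some optimal responses. The next theorem says when this can be avoided. Its condition b) weakens the absence of spurious valleys in the sense of [25], since it concerns only almost optimal points.

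**Theorem 4.3.** *For $f\in\mathscr C$, the following are equivalent.*

a) *$\mathscr M_f$ is persistent.*

b) *For every $\varepsilon>0$ there is $\delta>0$ such that, for all $x$, each point of $E_f(\delta)(x)$ is joined to $\mathscr M_f(x)$ by a path in $E_f(\varepsilon)(x)$.*

c) *There are $f_n\to f$ in $\mathscr C$ with Lipschitz solution maps such that, for every $F\in\mathscr C$, we have $w_{F,f_n}\to w_{F,f}$ pointwise and $\min w_{F,f_n}\to\inf w_{F,f}$.*

d) *For every $F\in\mathscr C$, there are $F_n\to F$ and $f_n\to f$ in $\mathscr C$ such that the functions $w_{F_n,f_n}$ are lower semicontinuous and converge pointwise to $w_{F,f}$.*

*Proof.* a) ⇒ b). Choose $h$ with $\omega_f(2h)\le\varepsilon$, and then $\delta$ with $E_f(\delta)\subset\mathscr M_f^{\,h}$. If $(x,y)\in E_f(\delta)$, take $(a,b)\in\mathscr M_f$ within $h$ of it. Follow a geodesic from $y$ to $b$, and then the path in (4) for $G=\mathscr M_f$.

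b) ⇒ a). Let $x,O,O'$ be as in Definition 3.2. Choose $\varepsilon>0$ so that $E_f(\varepsilon)(u)\subset O\cup O'$ for $u$ near $x$. A point of $\mathscr M_f(x)\cap O$ belongs to $E_f(\delta)(u)$ for $u$ near $x$. The path that joins it to $\mathscr M_f(u)$ cannot leave $O$.

a) ⇒ c). Theorem 3.1 and Lemma 2.1 give $f_n\to f$ with Lipschitz solution maps and $\mathscr M_f\subset\mathscr M_{f_n}\subset\mathscr M_f^{\,1/n}$. Hence $w_{F,f_n}\ge w_{F,f}$. Since $\mathscr M_f$ is closed, $\limsup_n w_{F,f_n}(x)\le w_{F,f}(x)$ for each $x$. Both convergence statements follow.

c) ⇒ d) is immediate.

d) ⇒ a). Suppose that persistence fails at $x$ for $O,O'$. Shrinking these sets, we may assume that their closures are disjoint. Choose a closed ball $B$ about $x$ with $\mathscr M_f(B)\subset O\cup O'$, and a point $u\in B$ with $\mathscr M_f(u)\subset O'$. Take $F\in\mathscr C$ equal to $1$ on $X\times O$ and to $0$ on $X\times O'$.

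For large $n$, we have $\mathscr M_{f_n}(B)\subset O\cup O'$ by (1), and $\|F_n-F\|<1/4$. Thus $w_{F_n,f_n}$ omits the value $1/2$ on $B$. This function is both upper and lower semicontinuous, and $B$ is connected. It cannot therefore tend to $1$ at $x$ and to $0$ at $u$. □

We now determine how large the Lipschitz constants must be. The cube $[0,1]^m$ carries the maximum norm.

**Theorem 4.4.** *Let $\varepsilon>0$.*

i) *If $Y=[0,1]^m$ and $f$ is $1$-Lipschitz, there is $f'$ with $\|f'-f\|\le\tau(f)/2+\varepsilon$ whose solution map is $2(1+2/\varepsilon)^m$-Lipschitz.*

ii) *Let $X=[-1,1]$, $Y=[0,1]^m$ and $\varepsilon=1/(24k)$ for an integer $k\geq1$. There is a $1$-Lipschitz $f\in\mathscr T$ such that, if $\|f'-f\|\le\varepsilon$ and $\mathscr M_{f'}$ is $L$-Lipschitz, then $L\ge(24\varepsilon)^{-m}$.*

iii) *If $X,Y$ are convex semialgebraic subsets of Euclidean spaces and $f$ is semialgebraic and Lipschitz, then i) holds with the constant $c/\varepsilon$, where $c$ does not depend on $\varepsilon$. This order is optimal.*

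*Proof.* Let $G\subset E_f(\tau(f))$ be persistent.

i) The function $g_f$ is $2$-Lipschitz. For $h=\varepsilon/4$, we have $N(h)\le(1+2/\varepsilon)^m$ and $G^{3h}\subset E_f(\tau(f)+3\varepsilon/2)$. Apply Theorem 3.1 and Lemma 2.1.

ii) Let $\Gamma$ be a simple path along the edges of the grid of mesh $1/k$ in $Y$ that visits all $(k+1)^m$ vertices. Denote its ends by $z_-$ and $z_+$. Let $f$ be the distance to

$$([-1,0]\times\{z_-\})\cup(\{0\}\times\Gamma)\cup([0,1]\times\{z_+\}).$$

Then $v_f=0$, and $\mathscr M_f$ has connected values. So $f\in\mathscr T$.

Let $f'$ be as in the statement, and put $\delta=2\varepsilon=1/(12k)$. The map $\mathscr M_{f'}$ has an $L$-Lipschitz selection $y(\cdot)$ on $[-2\delta,2\delta]$. To obtain one, choose successive nearest points over fine partitions, interpolate linearly and pass to a limit. By (1), $f(x,y(x))\le\delta$. Thus $y$ stays within $\delta$ of $\Gamma$, starts within $\delta$ of $z_-$ and ends within $\delta$ of $z_+$.

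Cut $\Gamma$ into two subarcs at an intermediate vertex $z$. By connectedness, some $y(x)$ is within $\delta$ of a point $a$ of the first subarc and of a point $b$ of the second. Disjoint grid edges are at distance at least $1/k>2\delta$. So $a$ and $b$ lie on the two edges of $\Gamma$ at $z$, and $\|a-z\|\le\|a-b\|\le2\delta$. Hence $y$ passes within $3\delta=1/(4k)$ of every vertex.

The length of $y$ is therefore at least $((k+1)^m-1)/(2k)$. It is at most $4\delta L=L/(3k)$. This gives $L\ge k^m$.

iii) Let $\ell>0$ be a Lipschitz constant of $f$. Put $h=\varepsilon/(4\ell)$ and $U=E_f(\tau(f)+\varepsilon)$, so that $G^{2h}\subset U$. The sets $E_f(t)(x)$ form a semialgebraic family with parameters $(t,x)$. By Theorem 2.3, the path in (4) can be replaced by a path in $U(x)$ with the same ends and length at most $D$, where $D$ does not depend on $\varepsilon$. Proposition 3.1 gives a $(4\ell D/\varepsilon)$-Lipschitz multifunction in $U^h\subset E_f(\tau(f)+3\varepsilon/2)$. Apply Lemma 2.1.

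For optimality, take $f(x,y)=xy$ on $[-1,1]^2$, for which $\tau(f)=0$. If $\|f'-f\|\le\varepsilon\le1/4$, then $\mathscr M_{f'}(4\varepsilon)\subset[-1,-1/2]$ and $\mathscr M_{f'}(-4\varepsilon)\subset[1/2,1]$. So the Lipschitz constant is at least $1/(8\varepsilon)$. □

If $\mathscr M_f$ is persistent, we may take $G=\mathscr M_f$ in i) and iii). Then $\mathscr M_f\subset\mathscr M_{f'}$, so the perturbed problem remains pessimistic with respect to every original response.

### 4.4. The number of lower level solutions

Let $\mathscr U\subset\mathscr S$ be the set of followers with a unique solution for every $x$.

**Proposition 4.1.** *If $X$ and $Y$ are convex bodies in Euclidean spaces of dimension at least two, then $\mathscr U$ is nowhere dense in $\mathscr T$.*

*Proof.* It suffices to approximate $f\in\mathscr U$ by elements of $\mathscr T\setminus\overline{\mathscr U}$. Let $t>0$. Moving the solution map slightly towards an interior point of $Y$ gives a continuous map $s:X\to\operatorname{int}Y$ with $g_f(x,s(x))<t$. In both ambient spaces, identify $\mathbb R^2$ with the first coordinate plane and let $\pi$ be the projection onto it. Fix $a\in\operatorname{int}X$, and put

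$$G=\big\{(x,s(x)+re):\ x\in X,\ e\in\mathbb S^1\subset\mathbb R^2,\ \pi(x-a)=|\pi(x-a)|\,e\big\}.$$

For small $r>0$, this is a closed subset of $E_f(t)$ whose values are points or circles. Lemma 2.1 gives $f'\in\mathscr T$ with $\mathscr M_{f'}=G$ and $\|f'-f\|<t$.

Suppose that $f_k\in\mathscr U$ converge to $f'$, and let $s_k$ be their solution maps. By (1), the graphs of the $s_k$ eventually lie in any neighborhood of $G$. Let $D\subset X$ be a small disc centered at $a$ in the plane $a+\mathbb R^2$. For large $k$, the map $\pi(s_k-s)$ has no zero on $D$. On $\partial D$, it converges uniformly to $r(x-a)/|x-a|$, which has winding number one. This is impossible. □

For such $X$ and $Y$, the generic follower of Theorem 4.2 therefore has ties, and part iii) of that theorem applies to it. When the solution sets are connected, few ties are needed.

**Theorem 4.5.** *Let $X$ and $Y$ be compact connected polyhedra, and put $p=\dim X$. If every $\mathscr M_f(x)$ is connected, then $f$ is a uniform limit of universally solvable followers with at most $p+1$ solutions for each $x$. For every even $p\ge2$, there are such $X,Y,f$ for which $p+1$ cannot be replaced by $p$.*

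*Proof.* Let $\eta>0$. Triangulate $X$ so that $|g_f(x,y)-g_f(x',y)|<\eta$ whenever $x,x'$ lie in one simplex. For a $j$-simplex $\Delta$, choose $x_\Delta\in\Delta$. The set $\mathscr M_f(\Delta)$ is connected, because $\mathscr M_f$ is upper semicontinuous with connected values. It lies in one component $O_\Delta$ of the open set $\{y:g_f(x_\Delta,y)<(j+1)\eta\}$.

If $\Delta'$ is a proper face of $\Delta$, then $O_{\Delta'}$ is a connected subset of that open set and meets $\mathscr M_f(\Delta)$. Hence $O_{\Delta'}\subset O_\Delta$. Each $O_\Delta$ is a connected open subset of a polyhedron, and so can be triangulated. By Theorem 2.1, $\exp_{p+1}O_\Delta$ is $(p-1)$-connected. We can thus construct, skeleton by skeleton, a continuous map $K:X\to\exp_{p+1}Y$ that sends each $\Delta$ into $\exp_{p+1}O_\Delta$. Its graph lies in $E_f((p+2)\eta)$. Lemma 2.1 and Proposition 2.1 prove the first assertion.

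For $p=2j$, let $X=\mathbb{CP}^j$, let $Y=\mathbb S^{p+1}\subset\mathbb C^{j+1}$, and put $f([z],y)=-|\langle z,y\rangle|^2$ for unit vectors $z$. The follower computes a leading eigenvector of a rank one projection, and its solution sets are circles. Suppose that $f'\in\mathscr S$ satisfies $\|f'-f\|<1/2$ and has at most $p$ solutions for each $x$. By (1), $\langle z,y\rangle\ne0$ for $y\in\mathscr M_{f'}([z])$. Hence

$$\Phi(z)=\Big\{\frac{\langle z,y\rangle}{|\langle z,y\rangle|}:\ y\in\mathscr M_{f'}([z])\Big\}$$

defines a continuous map $\mathbb S^{p+1}\to\exp_p\mathbb S^1$ with $\Phi(\lambda z)=\lambda\Phi(z)$ for $|\lambda|=1$.

Let $q>p$ be prime. The group of $q$-th roots of unity acts freely on both spaces. Classify the elements of $\exp_p\mathbb S^1$ by the roots they contain and the number of their points on each open arc between consecutive roots. This gives a finite cell structure of dimension $p$ whose cells are permuted by the group. The existence of $\Phi$ contradicts Theorem 2.2. □

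## 5. CONCLUSIONS

For continuous data on fixed compact geodesic strategy sets, the tracking gap settles two questions about weak bilevel problems. It is twice the distance from a follower to those that are solvable against every leader. For a generic follower with zero gap, the gap of the perturbed follower is also the threshold above which the regularized perturbed problems of [14] converge. This gives existence, stability and a data-based choice of the regularization parameter without any link between the two objectives.

Universal solvability concerns all leaders at once, and a particular pair $(F,f)$ may still have a solution when $\tau(f)>0$. We have not treated semicontinuous objectives or lower level constraints that depend on $x$. The optimal number of ties in Theorem 4.5 for odd $p\ge3$ also remains open.

## REFERENCES

[1] A. Aboussoror and P. Loridan, Existence of solutions to two-level optimization problems with nonunique lower-level solutions, J. Math. Anal. Appl. 254 (2001), 348-357.

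[2] A. Aboussoror and A. Mansouri, Weak linear bilevel programming problems: existence of solutions via a penalty method, J. Math. Anal. Appl. 304 (2005), 399-408.

[3] H. Attouch and R. J.-B. Wets, Quantitative stability of variational systems: III. ε-approximate solutions, Math. Program. 61 (1993), 197-214.

[4] J.-P. Aubin, Viability Theory, Birkhäuser, Boston, 1991.

[5] C. Benassi and A. Gavioli, Approximation from the exterior of multifunctions with connected values, Set-Valued Anal. 2 (1994), 487-503.

[6] C. Berge, Topological Spaces, Macmillan, New York, 1963.

[7] R. H. Bing, Partitioning a set, Bull. Amer. Math. Soc. 55 (1949), 1101-1110.

[8] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, Geometric and computational hardness of bilevel programming, arXiv:2407.12372, 2024.

[9] D. Curtis and Nguyen To Nhu, Hyperspaces of finite subsets which are homeomorphic to ℵ₀-dimensional linear metric spaces, Topology Appl. 19 (1985), 251-260.

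[10] A. Dold, Simple proofs of some Borsuk-Ulam results, Contemp. Math. 19 (1983), 65-69.

[11] A. L. Dontchev, A. S. Lewis and R. T. Rockafellar, The radius of metric regularity, Trans. Amer. Math. Soc. 355 (2003), 493-517.

[12] X. Jiang, C. He, M. Hong and S. Zhang, On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem, arXiv:2605.14409, 2026.

[13] P. S. Kenderov and R. E. Lucchetti, Generic well-posedness of supinf problems, Bull. Austral. Math. Soc. 54 (1996), 5-25.

[14] H. Keraoui, F. E. Saissi and A. Aboussoror, Stability and existence of solutions for weak bilevel optimization problems, Appl. Set-Valued Anal. Optim. 6 (2024), 179-192.

[15] S. Kinoshita, On essential components of the set of fixed points, Osaka Math. J. 4 (1952), 19-22.

[16] A. Lelek and D. R. Read, Compositions of confluent mappings and some other classes of functions, Colloq. Math. 29 (1974), 101-112.

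[17] M. B. Lignola and J. Morgan, Inner regularizations and viscosity solutions for pessimistic bilevel optimization problems, J. Optim. Theory Appl. 173 (2017), 183-202.

[18] P. Loridan and J. Morgan, A theoretical approximation scheme for Stackelberg problems, J. Optim. Theory Appl. 61 (1989), 95-110.

[19] P. Loridan and J. Morgan, On strict ε-solutions for a two-level optimization problem, In: Operations Research Proceedings 1990, Springer, Berlin, 1992.

[20] R. Lucchetti, F. Mignanego and G. Pieri, Existence theorems of equilibrium points in Stackelberg games with constraints, Optimization 18 (1987), 857-866.

[21] J. Matoušek, Using the Borsuk-Ulam Theorem, Springer, Berlin, 2003.

[22] O. Stein and A. Zemkoho, A true single-level reformulation for pessimistic bilevel optimization, arXiv:2609.38014, 2026.

[23] H. Topalova and N. Zlateva, Generic continuity of the perturbed minima of certain parametric optimization problems, arXiv:2410.09526, 2024.

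[24] C. Tuffley, Connectivity of finite subset spaces of cell complexes, Pacific J. Math. 217 (2004), 175-179.

[25] L. Venturi, A. S. Bandeira and J. Bruna, Spurious valleys in one-hidden-layer neural network optimization landscapes, J. Mach. Learn. Res. 20 (2019), No. 133, 1-34.

[26] Y. Yomdin and G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Math. 1834, Springer, Berlin, 2004.
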